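# Bayesian change-point detection by the size of a credible set

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent Bayesian change-point methods declare a change when the credible set for its location is small. We ask how often a set that passes this test contains no change-point. For a mean change in $T$ Gaussian vectors of dimension $d$, with the usual diffuse Gaussian prior on the jump, the posterior concentrates on noise as $d$ grows. We find the asymptotic false detection probability for every size threshold and every $d\to\infty$ with $d\le T$. With the default prior and threshold of Berlind, Cappello and Madrid Padilla (2025) and $d=T^\gamma$, it is $\gamma/(2-\gamma)$. When a change is present, the set can be reported with probability tending to one and cover it with probability tending to zero. We then show that averaging the univariate model over a random direction removes both failures. The resulting sets have at least nominal asymptotic coverage given that they are reported, uniformly over the dimension, the location and the jump, including a zero jump. Their size alone gives a test that comes arbitrarily close to the sharp minimax detection boundary.

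## 1 Introduction

Change-point detection (CPD) asks whether the distribution of an ordered sample shifts, and if so where. In its simplest multivariate form we observe

$$
\mathbf y_t=\boldsymbol\mu_0+\mathbf b_0\mathbb 1_{\{t\ge t_0\}}+\boldsymbol\varepsilon_t,\qquad \boldsymbol\varepsilon_t\overset{\text{ind.}}{\sim}\mathcal N_d(\mathbf 0,\mathbf I_d),\qquad t=1,\dots,T. \tag{1.1}
$$

A Bayesian analysis would usually answer the first question with a Bayes factor and the second with a posterior distribution. A recent line of work, built on the sum of single effects model of Wang et al. (2020), answers both with one object. It forms the smallest set of locations with posterior probability $1-\alpha$, and reports a change if this set has at most $m$ elements. We call this the *size rule*. Cappello and Madrid Padilla (2025) use $m=T/2$ for variance changes. The MICH method of Berlind et al. (2025), which also treats high-dimensional mean changes, uses $m=\log^{1+\delta}T$.

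Berlind et al. prove that the size rule finds a sufficiently strong change. For the null model they appeal to simulations in which the average posterior is diffuse, and they design a prior that equalizes the expected log posterior probabilities. However, a posterior can be flat on average and sharply peaked in every sample. This leads to the question we study: *when a credible set is small enough to be reported, how likely is it to contain a change-point?* The analyst does not know whether a strong change is present, so a useful answer cannot assume one.

### 1.1 List of Contributions

**False Detections**: Under a diffuse Gaussian prior on the jump, pure noise produces a credible set of size $\mathcal O_P(1+T\log T/d)$, whatever the prior on the location. For the default location prior we give one formula for the asymptotic level of the size rule at all thresholds.

**Coverage Transition**: With the same default and a small jump, coverage depends on the ratio of the signal energy to $d$. It is nominal if the ratio diverges, strictly below nominal if it has a positive finite limit, and zero if it vanishes.

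**Coverage Without a Signal Condition**: We replace the Gaussian prior by one with a uniform direction and a flat length. The posterior then either matches that of a univariate problem with a known jump, or gives vanishing mass to every set of $o(T)$ locations. Consequently,

$$
\mathbb P(\text{a set is reported and contains no change-point})\le\alpha\,\mathbb P(\text{a set is reported})+o(1),
$$

uniformly over $d$, $t_0$ and $\mathbf b_0$.

**Optimal Power**: The size rule ignores the marginal likelihood. With the new prior it still attains the minimax testing rate for dense changes, with a constant arbitrarily close to the best possible when $d\gg\log\log T$.

### 1.2 Related Work

Coverage for a univariate change is classical. Cobb (1978) observed that conditioning on an ancillary statistic gives the posterior a frequentist meaning, and Siegmund (1988) compared Bayesian and likelihood-based sets. Our Lemma 5(iv) is a form of Cobb's observation. Posterior limits in fixed dimension go back to Ibragimov and Has'minskii (1981); see also Grønneberg et al. (2026). Frequentist guarantees without a signal condition can be obtained by inverting conditional tests (Worsley, 1986) or by multiscale testing (Fryzlewicz, 2024). These do not apply to credible sets.

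For a dense high-dimensional change at a fixed fraction of the sample, write $\nu\asymp T\lVert\mathbf b_0\rVert^2$ for the signal energy. In model (1.1), the limit distributions and intervals of Bai (2010) and Bhattacharjee et al. (2019) require $\nu\gg d$. The main coverage theorem of Wang and Shao (2023) requires $\sqrt{d\log T}\ll\nu\ll d$. The scale $\eta^{-2}$ in our results interpolates between their localization rates. These papers allow more general noise than we do, whereas our coverage theorem needs no condition on $\nu$, $d$ or $t_0$. High-dimensional Bayesian theory has addressed consistency and rates (Kim et al., 2024; Berlind et al., 2025; Guha and Datta, 2026). We know of no earlier calculation of the level of the size rule, or of coverage given that it reports.

Our prior is not new. Stein (1959) showed that a flat prior gives poor intervals for the length of a high-dimensional normal mean, and the density $\lVert\boldsymbol\theta\rVert^{1-d}$ is the standard repair (Stein, 1985; Tibshirani, 1989). We show that the same defect, and the same repair, govern the location of a change. Two proof devices are also borrowed: Gaussian integration by parts for Gibbs measures (see Bates and Chatterjee, 2020), and the time-dependent exponent used to prove hypercontractivity (Gross, 1975).

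### 1.3 Outline of the Paper

Section 2 analyzes the size rule under the Gaussian prior. Section 3 introduces the direction-averaged model and states its guarantees. Section 4 discusses their scope. The proofs are in the Appendix.

### 1.4 Notation

We write $[T]=\{1,\dots,T\}$, $n_t=T-t+1$ and $x_+=\max\{x,0\}$. The average of $\mathbf y_r,\dots,\mathbf y_t$ is $\overline{\mathbf y}_{r:t}$. Limits are taken as $T\to\infty$, and $d,t_0,\mathbf b_0$ and the integer $m\ge1$ may depend on $T$. The level $\alpha\in(0,1)$ is fixed. Constants $C$ never depend on $T,d,t_0,\mathbf b_0$ or $m$. We write $f\ll g$ if $f/g\to0$, and $p(S)=\sum_{t\in S}p_t$ for a nonnegative vector $p$. Finally, $Z(u)$, $u\in\mathbb R$, is a standard two-sided Brownian motion minus $|u|/2$.

## 2 The Size Rule for the Mean-SCP Model

### 2.1 Model and Detection Rule

The mean single change-point (mean-scp) model of Berlind et al. (2025) takes $\boldsymbol\mu_0=\mathbf 0$ as known. It places a prior $\pi$ on the location and a $\mathcal N_d(\mathbf 0,\omega_0^{-1}\mathbf I_d)$ prior on the jump. For $t\in\mathcal T:=[T]$, let

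$$
\Delta_t=n_t,\qquad s_t=\log(T/n_t),\qquad \mathbf X_t=\sqrt{\Delta_t}\;\overline{\mathbf y}_{t:T}. \tag{2.1}
$$

The posterior of the location is

$$
\overline\pi_t\propto\pi_t\,(n_t+\omega_0)^{-d/2}\exp\left(\rho_t\lVert\mathbf X_t\rVert^2/2\right),\qquad \rho_t=\frac{n_t}{n_t+\omega_0}. \tag{2.2}
$$

We allow the flat limit $\omega_0=0$. The defaults are $\omega_0=0.001$ and the *weighted prior* $\pi_t\propto n_t^{d/2}$.

The credible set $\mathcal{CS}(\alpha,p)$ collects indices in decreasing order of $p_t$ until their mass reaches $1-\alpha$. The size rule reports it if $|\mathcal{CS}(\alpha,p)|\le m$. We measure the signal by

$$
\nu=\Delta_{t_0}\lVert\mathbf b_0\rVert^2,\qquad \kappa^2=\frac{\nu^2}{\nu+d},\qquad \eta^2=\frac{\kappa^2}{\Delta_{t_0}}. \tag{2.3}
$$

### 2.2 False Detections in High Dimensions

Our first result bounds the size of the credible set without assuming that there is a change.

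**Theorem 1 (Mean-SCP Credible Set Size).** *There is a universal constant $C$ such that, for every prior $\pi$, every $\omega_0\in[0,1]$, $T\ge2$ and $m\le T$, and every signal with $0\le\nu\le d$,*

$$
\mathbb P\big(|\mathcal{CS}(\alpha,\overline\pi)|>m\big)\le\frac C\alpha\sqrt{\frac{T\log T}{dm}}.
$$

Thus, if $d\ge T$ and $m=\lfloor\log^{1+\delta}T\rfloor$, pure noise is reported as a change with probability tending to one. No choice of $\pi$ prevents this. For the weighted prior we can also compute the level when $d\le T$.

**Theorem 2 (Mean-SCP False Detection Rate).** *Let $\mathbf b_0=\mathbf 0$, use the weighted prior, and fix $\omega_0\in[0,1]$. Suppose that $d\to\infty$ and $d\le T$. Set $\sigma=\sqrt{d/(2\log d)}$ and $n_*=1+\omega_0\sqrt d$. Then, for any thresholds $m\ge1$,*

$$
\mathbb P\big(|\mathcal{CS}(\alpha,\overline\pi)|\le m\big)=\frac{\min\{dm,T\}^{1/\sigma}-n_*^{1/\sigma}}{T^{1/\sigma}-n_*^{1/\sigma}}+o(1). \tag{2.4}
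$$

**Remark 1 (Particular Thresholds).** The leading term of (2.4) does not depend on $\alpha$, so raising the credibility level does not help. Three cases are of interest.

- If $m=\lfloor T/2\rfloor$, the level tends to one whenever $d\to\infty$.
- If $m=\lfloor T^\zeta\rfloor$ with $0<\zeta<1$, there is a transition at $d\asymp\log^2T\,\log\log T$. The level tends to $0$ below it, and to $\zeta$ above it as long as $d=T^{o(1)}$.
- If $m=\lfloor\log^{1+\delta}T\rfloor$ and $d=\lfloor T^\gamma\rfloor$ with $0<\gamma\le1$, the level tends to $\gamma/(2-\gamma)$ when $\omega_0>0$, and to $\gamma$ when $\omega_0=0$.

### 2.3 Coverage

The posterior can also be too concentrated when a change is present. Set $c_\alpha(\infty)=0$, and for $1\le\beta<\infty$ define

$$
c_\alpha(\beta)=\mathbb P\left(\int_{\mathbb R} e^{\beta Z(u)}\mathbb 1_{\{Z(u)>0\}}\,du<(1-\alpha)\int_{\mathbb R} e^{\beta Z(u)}\,du\right).
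$$

**Theorem 3 (Mean-SCP Coverage).** *Use the weighted prior with $\omega_0\in[0,1]$. Suppose that $d\le T$, that $t_0/T$ is bounded away from $0$ and $1$, that $\kappa^2\gg\log\log T$, and that $\eta\to0$. If $1+d/\nu\to\beta\in[1,\infty]$, then*

$$
\mathbb P\big(t_0\in\mathcal{CS}(\alpha,\overline\pi)\big)\to c_\alpha(\beta).
$$

*Moreover, $c_\alpha(1)=1-\alpha$, and $c_\alpha(\beta)<1-\alpha$ for every $\beta>1$.*

**Remark 2 (Reported Sets That Miss).** Take $d=T$, $t_0=\lfloor T/2\rfloor$, $\nu=T^{3/4}$ and the default threshold. By Theorem 1 the set is reported with probability tending to one. By Theorem 3 it contains $t_0$ with probability tending to zero. This does not contradict the theorems of Berlind et al., whose signal condition $\nu\gg d\log T$ gives $\beta=1$. It shows that a small credible set does not certify that condition.

## 3 Direction-Averaged Single Change-Point (Dir-SCP) Model

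### 3.1 Model

We now also allow $\boldsymbol\mu_0$ to be unknown. In that case we give it a flat prior, take $\mathcal T=\{2,\dots,T\}$, and replace (2.1) by

$$
\Delta_t=\frac{(t-1)n_t}{T},\qquad s_t=\log\frac{t-1}{n_t},\qquad \mathbf X_t=\sqrt{\Delta_t}\,\big(\overline{\mathbf y}_{t:T}-\overline{\mathbf y}_{1:(t-1)}\big). \tag{3.1}
$$

The definitions in (2.3) are unchanged. In both versions, the likelihood of a jump $\boldsymbol\theta/\sqrt{\Delta_t}$ at time $t$ is proportional to $\exp(\langle\boldsymbol\theta,\mathbf X_t\rangle-\lVert\boldsymbol\theta\rVert^2/2)$. We put $\boldsymbol\theta=r\mathbf w$, with $\mathbf w$ uniform on the unit sphere and $r$ flat on $\mathbb R$. Integrating over $r$ gives the dir-scp posterior

$$
\widetilde\pi_t\propto\pi_t\,\Psi(\lVert\mathbf X_t\rVert),\qquad 
\Psi(\lVert\mathbf x\rVert)=\mathbb E_{\mathbf w}\,e^{\langle\mathbf w,\mathbf x\rangle^2/2}={}_1F_1\!\left(\tfrac12;\tfrac d2;\tfrac{\lVert\mathbf x\rVert^2}2\right). \tag{3.2}
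$$

Computing it takes the same cumulative sums as (2.2), plus $T$ evaluations of a confluent hypergeometric function. For $d=1$, a known intercept and uniform $\pi$, it equals (2.2) with the weighted prior and $\omega_0=0$.

**Remark 3 (James–Stein Tempering).** Lemma 1 shows that the derivative of $\log\Psi(r)$ is within one of $r\,(1-(d-1)/r^2)_+$. The derivative of the Gaussian log weight $r^2/2$ is $r$. Locally, therefore, (3.2) tempers the Gaussian posterior by a James–Stein factor.

### 3.2 Dir-SCP Theory

Under the null model, the level of the size rule now has a bound that is free of the dimension.

**Theorem 4 (Dir-SCP False Detection Rate).** *Let $\mathbf b_0=\mathbf 0$ and let $\pi$ be uniform. For every $\epsilon\in(0,1)$ there is a constant $C_{\epsilon,\alpha}$ such that, for all $T\ge2$, $d\ge1$ and $m\le T$,*

$$
\mathbb P\big(|\mathcal{CS}(\alpha,\widetilde\pi)|\le m\big)\le C_{\epsilon,\alpha}\,(m/T)^{1-\epsilon}.
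$$

The remaining results hold for a class of location priors.

**Assumption 1 (Regular Prior).** *There are constants $A\ge1$ and $a>1$ such that, for all $t,t'\in\mathcal T$,*

$$
|\log(\pi_t/\pi_{t'})|\le A|s_t-s_{t'}|,\qquad \Delta_t\pi_t\le A(1+|s_t|)^{-a}.
$$

*In the known-intercept version (2.1) only, assume also that $t_0\ge T/A$.*

The conditions on $\pi$ hold for the uniform prior. They also hold for $\pi_t^{(a)}\propto\Delta_t^{-1}(1+|s_t|)^{-a}$, which gives more weight to the ends of the sample.

To describe the posterior, define the *reference posterior*

$$
\Pi_j=\frac{e^{Z(j\eta^2)}}{\sum_{i\in\mathbb Z}e^{Z(i\eta^2)}},\qquad j\in\mathbb Z. \tag{3.3}
$$

This is the flat-prior posterior for a change of known size $\eta$, located at $0$, in a doubly infinite univariate Gaussian sequence. Also let $I=\frac12\{\nu-d\log(1+\nu/d)\}$.

**Theorem 5 (All-or-Nothing Posterior).** *Suppose that Assumption 1 holds and that $m=o(T)$.*

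*(i) If $\kappa=\mathcal O(1)$, then $\max_{|S|\le m}\widetilde\pi(S)\to0$ in probability.*

*(ii) If $\kappa\to\infty$, then on an extension of the probability space there are an event $\mathcal A$ and a process $Z$ independent of $\mathcal A$ such that, in probability,*

$$
\mathbb 1_{\mathcal A}\sum_{j\in\mathbb Z}|\widetilde\pi_{t_0+j}-\Pi_j|\to0,\qquad \mathbb 1_{\mathcal A^c}\max_{|S|\le m}\widetilde\pi(S)\to0.
$$

*(iii) In case (ii), put $\ell_0=-\log(\Delta_{t_0}\pi_{t_0})$ and fix $\epsilon\in(0,1)$. Then $\mathbb P(\mathcal A)\to1$ if $I\ge(1+\epsilon)\ell_0$, and $\mathbb P(\mathcal A)\to0$ if $I\le(1-\epsilon)\ell_0$.*

Part (ii) includes signals at the threshold, for which $\mathbb P(\mathcal A)$ stays away from $0$ and $1$. Whether the posterior finds the change is then random, but it is asymptotically independent of the shape that the posterior takes around the change. This independence is what prevents selection bias.

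### 3.3 Credible Sets and Detection Rule

Let $\mathcal D=\{|\mathcal{CS}(\alpha,\widetilde\pi)|\le m\}$ be the event that a set is reported. Let $\mathcal M$ be the event that $\mathcal{CS}(\alpha,\widetilde\pi)$ contains no change-point. When $\mathbf b_0=\mathbf 0$, the event $\mathcal M$ always occurs.

**Theorem 6 (Coverage Conditional on Detection).** *If Assumption 1 holds and $m=o(T)$, then*

$$
\limsup_{T\to\infty}\ \sup_{d,\,t_0,\,\mathbf b_0}\big\{\mathbb P(\mathcal D\cap\mathcal M)-\alpha\,\mathbb P(\mathcal D)\big\}\le0.
$$

*Along any sequence with $\eta\to0$, the difference in braces tends to zero.*

In particular, $\mathbb P(\mathcal M\mid\mathcal D)\le\alpha+o(1)$ whenever $\mathbb P(\mathcal D)$ is bounded away from zero. With an unknown intercept, the supremum is over every distribution of the form (1.1).

**Corollary 1 (Power of the Size Rule).** *Use (3.1) with the prior $\pi^{(a)}$, let $T/\log\log T\ll m\ll T$, and fix $a'>a$. Uniformly in $d$ and $t_0$, we have $\mathbb P(\mathcal D)\to0$ if $\mathbf b_0=\mathbf 0$, and $\mathbb P(\mathcal D)\to1$ if*

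$$
\nu\ge2\sqrt{a'd\log\log T}+2a'\log\log T.
$$

**Remark 4 (Minimax Detection Boundary).** Liu et al. (2021, Theorems 1 and 5) show that the minimax testing rate for $\nu$ is $\sqrt{d\log\log T}+\log\log T$. They also show that, when $d\gg\log\log T$ and $c<2$, no test has nontrivial worst-case power against $\nu\ge c\sqrt{d\log\log T}$. Since $a$ and $a'$ can be arbitrarily close to one, the size rule approaches this constant.

## 4 Discussion

Whether a small credible set is evidence of a change depends on the prior for the jump. With a diffuse Gaussian prior in high dimensions, noise alone makes the set small, and reweighting the locations cannot correct this. With the direction-averaged prior, the size rule is a nearly optimal test and the sets that it reports keep their stated coverage.

Our results concern at most one change, with independent Gaussian noise of known covariance. They do not cover the variational fit of several stacked components, for which (3.2) is a natural replacement for the mean-scp update. MICH can also choose its number of components by the evidence lower bound. That is a separate screen, and Theorems 1 and 2 do not describe its level. Finally, we give no rates for the $o(1)$ terms in Theorems 2 and 6 and report no simulations. Theorem 2 rests on an extreme value limit, so its convergence may be slow.

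# Appendix

## A Proofs

### A.1 Notation and Definitions

**Credible sets.** For a probability vector $p$, let $M_m(p)$ be the sum of its $m$ largest entries, and let $V_t(p)=p(\{t':p_{t'}>p_t\})$. Ties between positive posterior probabilities have probability zero. Hence

$$
|\mathcal{CS}(\alpha,p)|\le m\iff M_m(p)\ge1-\alpha,\qquad t\notin\mathcal{CS}(\alpha,p)\iff V_t(p)\ge1-\alpha. \tag{A.1}
$$

**Ornstein–Uhlenbeck representation.** In both (2.1) and (3.1), direct calculation gives

$$
\operatorname{Cov}(\mathbf X_t,\mathbf X_{t'})=e^{-|s_t-s_{t'}|/2}\,\mathbf I_d,\qquad \mathbb E\mathbf X_t=e^{-|s_t-s_{t_0}|/2}\,\boldsymbol\theta_0,\qquad \boldsymbol\theta_0=\sqrt{\Delta_{t_0}}\,\mathbf b_0.
$$

We may therefore write $\mathbf X_t=\mathbf X(s_t)$, where $\mathbf X(s)=e^{-|s-s_{t_0}|/2}\boldsymbol\theta_0+\mathbf U(s)$ and $\mathbf U$ is the stationary solution of

$$
d\mathbf U=-\tfrac12\mathbf U\,ds+d\mathbf B. \tag{A.2}
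$$

The process $\mathbf U$ is Markov and reversible. So, given $\mathbf X_{t_0}$, the two processes $v\mapsto\mathbf X(s_{t_0}\pm v)$ are independent solutions of (A.2) started at $\mathbf X_{t_0}$. Away from zero, the norm $R$ of a solution satisfies

$$
dR=-\tfrac12k(R)\,ds+dB,\qquad k(r)=r-r_0^2/r,\qquad r_0=\sqrt{d-1}, \tag{A.3}
$$

for a scalar Brownian motion $B$. Note that $1\le k'\le2$ on $(r_0,\infty)$. We write $R_t=\lVert\mathbf X_t\rVert$.

**The grid.** Regarding $t$ as real, we have $dt/ds=\Delta$ and $|d\Delta/dt|\le1$. Also, $\Delta_t\ge\max\{1/2,\,Te^{-|s_t|}/4\}$ on $\mathcal T$. We use two consequences.

- (G1) An interval of length $h\le1$ at distance $v$ from $s_t$ contains at most $1+h\Delta_te^{v+1}$ grid points.
- (G2) If $|j|\le\zeta\Delta_t$ with $\zeta\le1/2$, then $s_{t+j}-s_t=(1+\mathcal O(\zeta))\,j/\Delta_t$.

For an interval $J$, write $\pi(J)=\sum_{s_t\in J}\pi_t$. Under Assumption 1, (G1) gives $\pi(J)\le C(1+\operatorname{dist}(0,J))^{-a}$ for unit intervals. Hence, for $p\in(1/a,1)$ and any family of non-overlapping unit intervals,

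$$
\sum_J\min\{\pi(J),x\}^p\le g(x):=C\sum_{i\ge1}\min\{i^{-a},x\}^p. \tag{A.4}
$$

Here $g(1)<\infty$, and $g(x)\to0$ as $x\to0$. Splitting at $|s_t|=r$ also gives $M_m(\pi)\le Cr^{1-a}+Ce^rm/T$ for all $r\ge1$. Thus $M_m(\pi)\to0$ when $m=o(T)$.

### A.2 Proof of Theorem 1

We may assume that $dm\ge32\,T\log T$, since otherwise the bound is trivial for large $C$. In particular, $d\ge32\log T$. Put $h=m/(2T)$ and

$$
Q=\sum_{t,t'}\overline\pi_t\overline\pi_{t'}\mathbb 1_{\{|s_t-s_{t'}|\ge h\}}.
$$

If $Q\le\alpha$, then some open interval of length $2h$ has posterior mass at least $1-\alpha$. Grid points are at least $1/T$ apart, so this interval contains at most $m$ of them. By Markov's inequality, it suffices to prove that $\mathbb EQ\le C\sqrt{\log T/(dh)}$.

We first separate the short-range part of the noise. The Fourier transforms of $e^{-|s|/2}$ and $(h-|s|)_+$ are $(1/4+x^2)^{-1}$ and $4x^{-2}\sin^2(xh/2)$. The second is at most five times the first. Hence $e^{-|s|/2}-(h-|s|)_+/5$ is a covariance function. We can therefore write $\mathbf U(s_t)=\mathbf F_t+\mathbf F'_t$, where $\mathbf F$ and $\mathbf F'$ are independent centered Gaussian processes and

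$$
\operatorname{Cov}(\mathbf F_t,\mathbf F_{t'})=\Gamma_{tt'}\mathbf I_d,\qquad\Gamma_{tt'}=(h-|s_t-s_{t'}|)_+/5.
$$

Let $v=h/5$ and $\mathbf G_t=\rho_t\mathbf X_t$. From (2.2), $\nabla_{\mathbf X_{t'}}\overline\pi_t=\overline\pi_t(\mathbb 1_{\{t=t'\}}-\overline\pi_{t'})\mathbf G_{t'}$. Applying Gaussian integration by parts to $\mathbb E[\overline\pi_t\langle\mathbf G_t,\mathbf F_t\rangle]$ and summing over $t$ gives

$$
\mathbb E\sum_t\overline\pi_t\rho_t\big(\langle\mathbf X_t,\mathbf F_t\rangle-vd\big)
=\mathbb E\sum_{t,t'}\overline\pi_t\overline\pi_{t'}\Big[\tfrac v2\big(\lVert\mathbf G_t\rVert^2+\lVert\mathbf G_{t'}\rVert^2\big)-\Gamma_{tt'}\langle\mathbf G_t,\mathbf G_{t'}\rangle\Big]. \tag{A.5}
$$

Each bracket is nonnegative, because $0\le\Gamma_{tt'}\le v$. A noncentral $\chi^2_d$ variable is below $d/2$ with probability at most $e^{-d/16}$, and $\rho_t\ge1/2$. So, outside an event of probability $Te^{-d/16}\le e^{-d/32}$, every bracket with $|s_t-s_{t'}|\ge h$ is at least $vd/8$. The right side of (A.5) is thus at least $(vd/8)(\mathbb EQ-e^{-d/32})$.

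On the left, $\langle\mathbf X_t,\mathbf F_t\rangle-vd$ has two parts. The first, $\langle\mathbb E\mathbf X_t,\mathbf F_t\rangle$, is centered Gaussian with variance at most $v\nu\le vd$. The second is a sum of $d$ independent centered variables with sub-exponential norm at most $C\sqrt v$. Bernstein's inequality and a union bound over $t$ show that the left side is at most

$$
C\sqrt v\,\big(\sqrt{d\log T}+\log T\big)\le C'\sqrt{vd\log T}.
$$

Comparing the two sides gives the required bound on $\mathbb EQ$. ∎

### A.3 Proof of Theorem 2

Under the weighted prior, $\overline\pi_t\propto e^{H_t}$, where $H_t=R_t^2/2-D_t$ and $D_t=\{(1-\rho_t)R_t^2-d\log\rho_t\}/2$. For $\omega_0\le1$,

$$
\frac{\omega_0d}{4n_t}\le D_t\le\frac{\omega_0(R_t^2+d)}{2n_t}. \tag{A.6}
$$

Put $\ell=\log(T/n_*)$, $\ell_m=(\log(T/(dm)))_+$ and $L=\min\{\sigma,\ell\}$. Then $\ell\asymp\log T$, $L\to\infty$ and $\log d=\mathcal O(L)$. By passing to subsequences we may assume that

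$$
L/\sigma\to\lambda\in[0,1],\qquad\ell/L\to\Lambda\in[1,\infty],\qquad\ell_m/L\to x_*\in[0,\Lambda],
$$

where $\lambda=1$ or $\Lambda=1$. Let $S$ have density proportional to $e^{-\lambda x}$ on $(0,\Lambda)$. The fraction in (2.4) converges to $\mathbb P(S>x_*)$. We show that the posterior concentrates near $s=LS$, and that the set is reported when $S>x_*$.

**Step 1: Reduction to one dimension.** Let $z=R-r_0$, so that $k(R)=2z-z^2/R$. Let $\xi$ be the stationary solution of $d\xi=-\xi\,ds+dB$, driven by the Brownian motion in (A.3). Its law does not depend on $d$, and

$$
z(s)-\xi(s)=\int_{-\infty}^se^{-(s-v)}\frac{z(v)^2}{2R(v)}\,dv.
$$

Every fixed moment of $z(0)$ and of $r_0/R(0)$ is bounded as $d\to\infty$. Hence the supremum of the stationary process $r_0(z-\xi)+z^2/2$ over a unit interval has a bounded fourth moment. Summing over unit intervals with weights $(1+i)^{-2}$ gives

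$$
R(s)^2/2=r_0^2/2+r_0\xi(s)+\mathcal O_P(1)\sqrt{1+s},\qquad\text{uniformly in }s\ge0. \tag{A.7}
$$

In particular, $R^2/d\to1$ in probability, uniformly on $[0,KL]$ for fixed $K$.

We use the following classical facts about $\xi$ (Pickands, 1969; Leadbetter et al., 1983, Chapters 9 and 12). First, $\mathbb P(\sup_{[0,1]}\xi>x)\le Cxe^{-x^2}$ for $x\ge1$. Second, let $a_L=2\sqrt{\log L}$. There are constants $b_L\sim\sqrt{\log L}$ with $Lb_Le^{-b_L^2}\asymp1$ such that, for finitely many non-overlapping bounded intervals $J$, the variables

$$
G_L(J)=a_L\Big(\sup_{LJ}\xi-b_L\Big)
$$

converge jointly to independent Gumbel variables with distribution functions $\exp(-|J|e^{-y})$. The first fact also gives $\mathbb P(G_L([0,1])>y)\le Ce^{-2y/3}$ for $y\ge0$ and large $L$.

**Step 2: Location of the posterior mass.** Let $u_T=r_0/a_L$. If $\lambda>0$ then $u_T\sim\sigma$, and in all cases $u_T\ge(1+o(1))\sigma$. Hence $L/u_T\to\lambda$. Define

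$$
\Phi(J)=\frac1{u_T}\Big(\log\sum_{s_t\in LJ}e^{H_t}-\log T-\frac{r_0^2}2-r_0b_L\Big).
$$

For a fixed interval $J=[x,x']$, we claim that

$$
G_L(J)-\lambda x'-o_P(1)\le\Phi(J)\le G_L(J)-\lambda x+o_P(1), \tag{A.8}
$$

where the lower bound requires $x'<\Lambda$. The upper bound follows from (A.7), from $D_t\ge0$, and from $|\{t:s_t\ge Lx\}|\le Te^{-Lx}$.

For the lower bound, note that $Te^{-Lx'}\ge n_*e^{\epsilon L}$ for some $\epsilon>0$. By (A.6), $D_t=\mathcal O_P(\sqrt d\,e^{-\epsilon L})=o_P(u_T)$ on $LJ$. Take a subinterval of $LJ$ of length $1/L$ that contains the maximizer of $\xi$. It contains at least $Te^{-Lx'}/(2L)$ grid points. By the Brownian modulus of continuity, $\xi$ varies on it by $\mathcal O_P(\sqrt{\log L/L})=o_P(1/a_L)$. This proves (A.8).

Next we show that the far end of the range contributes nothing.

- Suppose that $\Lambda=\infty$, so that $\lambda=1$. With probability at least $1-Ce^{-K/3}$, we have $G_L([i,i+1])\le i/2$ for all integers $i\ge K$. By (A.7), outside a further event of vanishing probability, $\Phi([i,i+1])\le-i/4$ for all these $i$.
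- Suppose that $\Lambda<\infty$, so that $\log T=\mathcal O(L)$. For large $T$, grid points with $s_t\ge L(\Lambda+\epsilon)$ exist only if $\omega_0>0$. For them, (A.6) gives $D_t\ge\sqrt d\,e^{\epsilon L/2}/C$. This dominates the $\mathcal O_P(\sqrt{d\log L})$ oscillation of $R^2/2$ on $[0,\log T]$, so $\Phi([\Lambda+\epsilon,\infty))\to-\infty$. The upper bound in (A.8) makes $[\Lambda-\epsilon,\Lambda+\epsilon]$ negligible as $\epsilon\to0$.

Fix $x\in(0,\Lambda)$. Since $u_T\to\infty$, the value of $\Phi$ on a finite union is the maximum of its values on the pieces, up to $o(1)$. Apply (A.8) on finer and finer partitions. It follows that $\Phi([0,x])$ and $\Phi((x,\infty))$ converge to independent Gumbel variables with locations $\log\int_0^xe^{-\lambda v}dv$ and $\log\int_x^\Lambda e^{-\lambda v}dv$. Therefore

$$
\overline\pi(\{t:s_t>Lx\})\ \Rightarrow\ \operatorname{Bernoulli}\big(\mathbb P(S>x)\big). \tag{A.9}
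$$

**Step 3: Size of the credible set.**

*Case 1: $x_*<x<\Lambda$.* Let $N=|\{t:s_t>Lx\}|$. Then $N\le dm\,e^{-\epsilon L}$ for some $\epsilon>0$. The posterior conditioned on these indices is a mean-scp posterior for the last $N$ observations. We claim that, with probability tending to one, it gives mass at least $1-\alpha/2$ to a set of at most $m$ points.

This is trivial if $N\le m$. Otherwise $\log d>\epsilon L$, which forces $L=\ell\asymp\log T$ for large $T$. Then $N\log N/(dm)\to0$, and the claim follows from Theorem 1. With (A.9), we obtain $\liminf\mathbb P(|\mathcal{CS}|\le m)\ge\mathbb P(S>x)$.

*Case 2: $0<x<x_*$.* For some $\epsilon>0$, all $t$ with $s_t\le Lx$ satisfy $n_t\ge dm\,e^{\epsilon L}$. Put $h=e^{-\epsilon L/2}/d$. For each such $t$, the interval $[s_t,s_t+h]$ contains at least $me^{\epsilon L/2}/2$ grid points. By (A.3) and the modulus of continuity, the oscillation of $R^2/2$ on these intervals is uniformly

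$$
\mathcal O_P\big(\sqrt{dh\log(L/h)}\big)=\mathcal O_P\big(e^{-\epsilon L/4}\sqrt L\big)=o_P(1).
$$

By (A.6), the terms $D_{t'}$ there are uniformly $o_P(1)$. Hence, with probability tending to one, every such $t$ has $\overline\pi_t\le4e^{-\epsilon L/2}/m$. Any $m$ of these indices have vanishing total mass. With (A.9), we obtain $\limsup\mathbb P(|\mathcal{CS}|\le m)\le\mathbb P(S>x)$.

Letting $x\to x_*$ proves the theorem. If $x_*$ is an endpoint of $[0,\Lambda]$, only one of the two cases is needed. ∎

### A.4 Bounds for the Dir-SCP Weights

Define

$$
\phi(r)=\log\frac{\Psi(r)}{\Psi(r_0)},\qquad Y_t=\phi(R_t),\qquad W_t=\pi_te^{Y_t},
$$

so that $\widetilde\pi_t=W_t/W(\mathcal T)$. For every unit vector $\mathbf w$, the generator of (A.2) maps $e^{\langle\mathbf w,\mathbf x\rangle^2/2}$ to half of itself. It therefore does the same to $\Psi(\lVert\mathbf x\rVert)$. The fact that this eigenvalue does not depend on $d$ is the source of all the uniform bounds below. In terms of $\phi$, and of $Y=\phi(R)$ along a solution of (A.2), it says that

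$$
\phi''=1+\phi'(k-\phi'),\qquad dY=\tfrac12\big(1-\phi'(R)^2\big)\,ds+\phi'(R)\,dB. \tag{A.10}
$$

**Lemma 1.** *For all $d\ge1$ and $r>0$,*

$$
0\le\phi'(r)\le r,\qquad|\phi'(r)-k(r)_+|\le1,\qquad-(r_0-r)_+\le\phi(r)\le\phi'(r)^2+4.
$$

*Proof.* By (3.2), $\phi'(r)/r$ is a weighted average of $w_1^2\in[0,1]$, which gives the first claim. Also, $\phi$ is convex, because $\Psi$ is a mixture of log-convex functions. So (A.10) gives $\phi'(\phi'-k)\le1$, and hence $\phi'\le k_++1$.

For the matching lower bound, let $f=k-\phi'$. If $d=1$, then $f\equiv0$. If $d\ge2$, then $f(r_0)<0$. Suppose that $f$ first reaches one at $r_2>r_0$, and let $r_1$ be its last zero before $r_2$. On $[r_1,r_2]$ we have $\phi''=1+\phi'f\ge1$ and $k'<2$, so $f'<1$. Thus $r_2-r_1>1$ and $\phi'(r_2)>1$. But then $f'(r_2)=k'(r_2)-1-\phi'(r_2)<0$, a contradiction. This proves the second claim.

On $(0,r_0]$ we now have $0\le\phi'\le1$, which gives the third claim there. For $r>r_0$, the bound $k'\ge1$ gives $0\le\phi\le k^2/2+k$. Substituting $k\le\phi'+1$ yields $\phi\le\phi'^2/2+2\phi'+3/2\le\phi'^2+4$. ∎

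The Gaussian Poincaré inequality gives $(\mathbb ER_t)^2\ge\mathbb ER_t^2-1\ge r_0^2$. By Jensen's inequality, Lemma 1 and Gaussian concentration, for every $q>0$,

$$
\mathbb E\,W(\mathcal T)^{-q}\le\sum_t\pi_t\,\mathbb Ee^{q(r_0-R_t)_+}\le C_q. \tag{A.11}
$$

**Lemma 2.** *Let $p\in(0,1)$ and $c=(1-p)/2$. For a solution of (A.2) with a fixed starting point, and for all $v\ge0$,*

$$
\mathbb E\sup_{s\in[v,v+1]}e^{pY(s)}\le C_p\exp\big(pe^{-cv}Y(0)\big).
$$

*Proof.* For $s\le v$, put $q(s)=pe^{-c(v-s)}$. By (A.10) and Lemma 1, the drift of $e^{q(s)Y(s)}$ is

$$
qe^{qY}\Big[cY+\frac12-\frac{1-q}2\,\phi'(R)^2\Big]\le3qe^{qY}.
$$

So $\exp(qY-3\int_0^sq)$ is a positive local supermartingale, and hence a supermartingale. Since $\int_0^vq\le1/c$, we get $\mathbb Ee^{pY(v)}\le e^{3/c}\exp(pe^{-cv}Y(0))$.

Next, $e^{Y(s)-s/2}$ is a positive local martingale. By the maximal inequality, given the past at time $v$, the variable $\sup_{[v,v+1]}e^Y$ exceeds $xe^{Y(v)+1/2}$ with probability at most $1/x$. Integrating this tail against $px^{p-1}$ completes the proof. ∎

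**Lemma 3.** *We have $\kappa^2/4\le I\le\kappa^2/2$, and*

$$
R_{t_0}=\sqrt{\nu+d}+\mathcal O_P(1),\qquad k(R_{t_0})_+=\kappa+\mathcal O_P(1),\qquad Y_{t_0}=I+\mathcal O_P(1+\kappa).
$$

*If $\kappa\to\infty$, then $|Y_{t_0}-x_T|\to\infty$ in probability for every deterministic sequence $x_T$.*

*Proof.* Let $r_*=\sqrt{\nu+d}$. On $[\sqrt d,r_*]$, the function $r-d/r$ increases from $0$ to $\kappa$ with slope in $[1,2]$, and its integral is $I$. This gives the bounds on $I$, and also $r_*-\sqrt d\le\kappa$. By Lemma 1, $\phi'$ is within two of this function there, and $0\le\phi(\sqrt d)\le2$. Hence $\phi(r_*)=I+\mathcal O(1+\kappa)$.

The variable $R_{t_0}^2$ has mean $r_*^2$ and variance $4\nu+2d$, so $R_{t_0}=r_*+\mathcal O_P(1)$. The other two estimates follow from Lemma 1, since $k_+$ is 2-Lipschitz and $k(r_*)=\kappa+1/r_*$.

If $\kappa\to\infty$, then $\nu\to\infty$, and the noncentral chi-squared variable $R_{t_0}^2$ is asymptotically normal. By the delta method, $R_{t_0}-r_*$ is asymptotically normal with variance in $[1/2,1]$. The same holds for $(Y_{t_0}-\phi(r_*))/\kappa$, which gives the last claim. ∎

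For the next lemma, fix $p\in(1/a,1)$, take $c$ as in Lemma 2, and let $v_*=c^{-1}\log\kappa^2$. Divide $\mathcal T$ into near, far and middle regions:

$$
\mathcal T_1=\{t:|t-t_0|\eta^2\le K\},\qquad\mathcal T_3=\{t:|s_t-s_{t_0}|\ge v_*\},\qquad\mathcal T_2=\mathcal T\setminus(\mathcal T_1\cup\mathcal T_3).
$$

Put $W_*=W_{t_0}(1+\eta^{-2})$, which is the order of the total weight near $t_0$.

**Lemma 4.** *Suppose that Assumption 1 holds, $m=o(T)$ and $\kappa\to\infty$. There is a process $Z$, independent of $\mathbf X_{t_0}$, for which the following hold.*

*(i) For fixed $K$, uniformly over $|j|\eta^2\le K$,*

$$
R_{t_0+j}=R_{t_0}+o_P(1),\qquad \log(W_{t_0+j}/W_{t_0})=Z(j\eta^2)+o_P(1).
$$

*(ii) For every $\zeta>0$, $\lim_{K\to\infty}\limsup_T\mathbb P(W(\mathcal T_2)>\zeta W_*)=0$.*

*(iii) $W(\mathcal T_3)=\mathcal O_P(1)$, and $\max_{|S|\le m}W(S\cap\mathcal T_3)=o_P(1)$.*

*(iv) If $\kappa^2\gg\log\log T$, then $\lim_{K\to\infty}\limsup_T\mathbb P(\max_{t\notin\mathcal T_1}R_t\ge R_{t_0})=0$.*

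*If instead $\kappa=\mathcal O(1)$, then (iii) holds with $\mathcal T$ in place of $\mathcal T_3$.*

*Proof.* (i) Here $|j|\le K\Delta_{t_0}/\kappa^2$, so $t_0+j\in\mathcal T$ for large $T$. In the known-intercept version this uses $t_0\ge T/A$.

Consider either solution $v\mapsto\mathbf X(s_{t_0}\pm v)$ for $v\le2K/\kappa^2$, and let $B^\pm$ be its Brownian motion in (A.3). By Lemma 3, $R_{t_0}-r_0\to\infty$ in probability. Until $R$ leaves $[R_{t_0}-1,R_{t_0}+1]$, we have

$$
|R(v)-R_{t_0}|\le|B^\pm(v)|+(k(R_{t_0})+2)K/\kappa^2=o_P(1).
$$

So, with probability tending to one, it does not leave this interval. Lemmas 1 and 3 then give $\phi'(R(v))=\kappa+\mathcal O_P(1)$ uniformly. By (A.10), the process

$$
Y(v)-Y_{t_0}-\kappa B^\pm(v)+\kappa^2v/2
$$

has total drift $\mathcal O_P(1/\kappa)$ and quadratic variation $\mathcal O_P(1/\kappa^2)$. It is therefore uniformly $o_P(1)$.

Define $Z(\pm u)=\kappa B^\pm(u/\kappa^2)-u/2$ for $u\ge0$. This process has the required law and is independent of $\mathbf X_{t_0}$. By (G2), $\kappa^2(s_{t_0+j}-s_{t_0})=j\eta^2+o(1)$, and by Assumption 1, $\pi_{t_0+j}/\pi_{t_0}\to1$. Continuity of $Z$ gives (i).

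For the rest of the proof, condition on $\mathbf X_{t_0}$ and work on the event $\kappa^2/5\le Y_{t_0}\le\kappa^2$. Its probability tends to one by Lemma 3.

(ii) By (G2), $|s_t-s_{t_0}|\ge K/(2\kappa^2)$ on $\mathcal T_2$ for large $T$. Cover this region by intervals of length $\kappa^{-2}$ at distances $v_i=i/\kappa^2$ from $s_{t_0}$, where $\lfloor K/2\rfloor\le i\le\kappa^2v_*$. By (G1) and Assumption 1, each interval has prior mass at most $C\pi_{t_0}(1+\eta^{-2})e^{(A+1)v_i}$. Subadditivity of $x^p$ and Lemma 2 give

$$
\mathbb E\big[(W(\mathcal T_2)/W_*)^p\mid\mathbf X_{t_0}\big]\le C\sum_i\exp\Big(p(A+1)v_i-p(1-e^{-cv_i})\kappa^2/5\Big). \tag{A.12}
$$

For some $c'>0$, the terms with $v_i\le1$ are at most $Ce^{-c'i}$. There are at most $\kappa^2v_*$ other terms, and each is at most $\kappa^Ce^{-c'\kappa^2}$. The sum is thus at most $Ce^{-c'K/2}+o(1)$, and Markov's inequality gives (ii).

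(iii) Cover $\mathcal T_3$ by non-overlapping unit intervals $J$ at distance at least $v_*$ from $s_{t_0}$. Since $e^{-cv_*}Y_{t_0}\le1$, Lemma 2 gives $\mathbb E[\sup_Je^{pY}\mid\mathbf X_{t_0}]\le C$. By (A.4), the conditional $p$th moments of the two quantities in (iii) are at most $Cg(1)$ and $Cg(M_m(\pi))$. The latter tends to zero.

If $\kappa=\mathcal O(1)$, then $Y_{t_0}=\mathcal O_P(1)$ by Lemma 3, and the same argument applies with $v_*=0$. When $\mathbf b_0=\mathbf 0$, any index can serve as $t_0$.

(iv) The right side of (A.12) also bounds the conditional mean of $\max_{\mathcal T_2}e^{p(Y_t-Y_{t_0})}$. The region $\mathcal T_3$ meets $\mathcal O(\log T)$ unit intervals, so the corresponding mean there is at most $Ce^{-p\kappa^2/5}\log T\to0$. Since $\phi$ is increasing, Markov's inequality gives (iv). ∎

### A.5 The Reference Posterior

**Lemma 5.** *Let $\Sigma=\sum_je^{Z(j\eta^2)}$, and let $\Pi$ be as in (3.3).*

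*(i) There is a finite random variable $G$, not depending on $\eta$, such that for all $K\ge0$,*

$$
\Sigma\ge e^{-G}(1+\eta^{-2}),\qquad\sum_{|j|\eta^2\ge K}e^{Z(j\eta^2)}\le e^{G-K/4}(1+\eta^{-2}).
$$

*In particular, $M_m(\Pi)\to1$ if $m\eta^2\to\infty$, and $M_m(\Pi)\to0$ if $m\eta^2\to0$.*

*(ii) For $\zeta\le1$, $\mathbb E\,|\{j\ne0:|Z(j\eta^2)|\le\zeta\}|\le C\zeta\eta^{-2}$.*

*(iii) For any sequences $m$ and $\eta$, $\lim_{\zeta\to0}\limsup_T\mathbb P(|M_m(\Pi)-(1-\alpha)|\le\zeta)=0$.*

*(iv) Let $\mathcal G=\{M_m(\Pi)\ge y\}$ for some $y\ge0$. For every $x\in(0,1)$,*

$$
x\,\mathbb P(\mathcal G)-\mathbb EM_1(\Pi)\le\mathbb P\big(\mathcal G\cap\{V_0(\Pi)\ge1-x\}\big)\le x\,\mathbb P(\mathcal G).
$$

*Proof.* (i) At least $(1+\eta^{-2})/2$ integers satisfy $|j|\eta^2\le1$, and $Z$ is bounded on $[-1,1]$. This gives the first bound. The second follows by summing a geometric series, since $\sup_u(Z(u)+|u|/4)<\infty$. The last statements follow from these bounds and from $\sup Z<\infty$.

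(ii) On $[-1,1]$, the density of $Z(u)$ is at most $C|u|^{-1/2}e^{-|u|/8}$. This bound is integrable and decreasing in $|u|$. Its sum over $u=j\eta^2$, $j\ne0$, is therefore at most $C\eta^{-2}$.

(iii) Use one process $Z$ for all $T$, and pass to a subsequence along which $\eta\to\eta_\infty$ and $m\eta^2\to x$ in $[0,\infty]$. By (i) we may assume that $0<x<\infty$, so that $\eta_\infty<\infty$. Then $M_m(\Pi)$ converges almost surely to

$$
\frac{\sup_{\mu(S)\le x}\int_Se^Z\,d\mu}{\int e^Z\,d\mu}.
$$

Here $\mu$ is Lebesgue measure if $\eta_\infty=0$, and $\eta_\infty^2$ times counting measure on $\eta_\infty^2\mathbb Z$ otherwise. It suffices to show that this ratio has no atoms.

With probability tending to one as $u_0\to\infty$, the numerator is unchanged if we require $S\subset(-\infty,u_0]$. Condition on $Z$ on that half-line. The restricted numerator is then fixed, while the denominator has a continuous law. In the lattice case, this is because the remaining sum has an independent lognormal factor. In the Lebesgue case, $\int_0^\infty e^Z\,du$ has an inverse gamma law (Dufresne, 1990).

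(iv) Let $\mathbb P_j$ be the law of the doubly infinite univariate sequence with its change at $j$. Then $d\mathbb P_j/d\mathbb P_0=\Pi_j/\Pi_0$. Let $f_j$ be the indicator of $\mathcal G\cap\{V_j(\Pi)\ge1-x\}$. The event $\mathcal G$ is invariant under shifts of the sequence, so

$$
\mathbb E_0f_0=\sum_j\mathbb E_0[\Pi_jf_0]=\sum_j\mathbb E_j[\Pi_0f_0]=\sum_j\mathbb E_0[\Pi_{-j}f_{-j}]
=\mathbb E_0\big[\mathbb 1_{\mathcal G}\,\Pi(\mathcal{CS}(x,\Pi)^c)\big].
$$

The mass outside $\mathcal{CS}(x,\Pi)$ lies between $x-M_1(\Pi)$ and $x$. ∎

### A.6 Proof of Theorem 3

We compare $\overline\pi$ with the weights $W_t$ for the uniform prior. Put $\beta_T=1+d/\nu=\sqrt{\nu+d}/\kappa$. By Lemmas 1, 3 and 4(i), $r/\phi'(r)=(1+o_P(1))\beta_T$ uniformly over the interval spanned by $\{R_t:t\in\mathcal T_1\}$. Cauchy's mean value theorem gives

$$
(R_t^2-R_{t_0}^2)/2=(1+o_P(1))\,\beta_T\,(Y_t-Y_{t_0}),\qquad t\in\mathcal T_1. \tag{A.13}
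$$

By (A.6), $D_t=\mathcal O_P((\nu+d)/T)$ on $\mathcal T_1$. If $\beta<\infty$, this is $\mathcal O_P(\beta_T^2\eta^2)=o_P(1)$. If $\beta=\infty$, it is $\mathcal O_P(1)$, because $\nu\le d\le T$ for large $T$.

Outside $\mathcal T_1$, Lemma 4(iv) allows us to assume that $R_t<R_{t_0}$. Since $\phi'(r)\le r$, we then have $e^{H_t-H_{t_0}}\le e^{D_{t_0}}W_t/W_{t_0}$. Also, $W_*\ge\kappa^{-2}e^{Y_{t_0}}/C\to\infty$ in probability. Lemma 4(ii) and (iii) therefore give

$$
\eta^2\sum_{t\notin\mathcal T_1}e^{H_t-H_{t_0}}\to0\quad\text{in probability, as }T\to\infty\text{ and then }K\to\infty. \tag{A.14}
$$

*Case 1: $\beta=\infty$.* By (A.14) and $|\mathcal T_1|\le1+2K\eta^{-2}$, the indices with $H_t\le H_{t_0}$ have total weight $\mathcal O_P(\eta^{-2})\,e^{H_{t_0}}$. Almost surely, $Z$ is positive on some subinterval of $[-1,1]$. So (A.13) and Lemma 4(i) give $\eta^2\sum_te^{H_t-H_{t_0}}\to\infty$ in probability. Hence $V_{t_0}(\overline\pi)\to1$, and the coverage tends to zero by (A.1).

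*Case 2: $\beta<\infty$.* On $\mathcal T_1$ we have $H_{t_0+j}-H_{t_0}=\beta Z(j\eta^2)+o_P(1)$. The zero set of $Z$ is closed and has Lebesgue measure zero. Riemann sums and (A.14) therefore give

$$
V_{t_0}(\overline\pi)\Rightarrow V^{(\beta)}:=\frac{\int e^{\beta Z}\mathbb 1_{\{Z>0\}}\,du}{\int e^{\beta Z}\,du}.
$$

The conditioning argument of Lemma 5(iii) shows that $V^{(\beta)}$ has no atoms. So the coverage tends to $c_\alpha(\beta)$. Lemma 5(iv), with $y=0$ and $\eta\to0$, shows that $V^{(1)}$ is uniform on $(0,1)$. Thus $c_\alpha(1)=1-\alpha$.

It remains to prove strictness. Increasing $\beta$ raises the integrand where $Z>0$ and lowers it where $Z<0$, so $V^{(\beta)}>V^{(1)}$ for $\beta>1$. Take a piecewise linear path through the origin that has finitely many zeros and equals $-|u|/2$ outside a bounded set. By scaling its positive part, we can arrange that $V^{(1)}<1-\alpha<V^{(\beta)}$. These inequalities persist on a neighborhood of the path in the norm $\sup_u|f(u)|/(1+|u|)$. Such a neighborhood has positive probability, by the support theorem for Wiener measure. Hence $c_\alpha(\beta)<c_\alpha(1)$. ∎

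### A.7 Proof of Theorem 4

Fix $0<q<p<1$. Under the null model, $Y$ is stationary and $Y\le R^2/2$. Average Lemma 2 over the starting point and let $v\to\infty$. Dominated convergence gives $\mathbb E\sup_Je^{pY}\le C_p$ for every unit interval $J$.

For the uniform prior, $\pi(J)\le Ce^{-\operatorname{dist}(0,J)}$ and $M_m(\pi)\le2m/T$. Summing over a tiling by unit intervals gives

$$
\mathbb E\max_{|S|\le m}W(S)^p\le C_p\sum_J\min\{\pi(J),2m/T\}^p\le C_{p,q}\,(m/T)^q.
$$

Hölder's inequality and (A.11) now give $\mathbb EM_m(\widetilde\pi)^q\le C_{p,q}(m/T)^{q^2/p}$. Choose $p$ and $q$ with $q^2/p\ge1-\epsilon$. The result follows from (A.1) and Markov's inequality. ∎

### A.8 Proof of Theorem 5

Part (i) follows from the last statement of Lemma 4 and from (A.11).

For part (ii), take $Z$ from Lemma 4 and set $\mathcal A=\{W_*>1\}$. This event depends only on $\mathbf X_{t_0}$, so it is independent of $Z$. By Lemma 3, $|\log W_*|\to\infty$ in probability. Put $W_t=0$ for $t\notin\mathcal T$. Lemma 4(i), Lemma 4(ii) and Lemma 5(i) give

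$$
\sum_{j\in\mathbb Z}\left|\frac{W_{t_0+j}\,\mathbb 1_{\{t_0+j\notin\mathcal T_3\}}}{W_{t_0}}-e^{Z(j\eta^2)}\right|=o_P(1+\eta^{-2}). \tag{A.15}
$$

On $\mathcal A$ we have $W_*\to\infty$, so $W(\mathcal T_3)=o_P(W_*)$ by Lemma 4(iii). The indicator in (A.15) can then be dropped. Dividing by $\Sigma\ge e^{-G}(1+\eta^{-2})$ and normalizing proves the first limit.

On $\mathcal A^c$ we have $W_*\to0$, so (A.15) gives $W(\mathcal T\setminus\mathcal T_3)=\mathcal O_P(W_*)=o_P(1)$. Lemma 4(iii) and (A.11) prove the second limit.

For part (iii), write $W_*=\Delta_{t_0}\pi_{t_0}e^{Y_{t_0}}(\Delta_{t_0}^{-1}+\kappa^{-2})$. The last factor lies in $[\kappa^{-2},3]$ for large $T$. By Lemma 3, $\log W_*=I-\ell_0+\mathcal O_P(\kappa)$, while $I\ge\kappa^2/4$. Both claims follow. ∎

### A.9 Proof of Theorem 6

It suffices to consider an arbitrary sequence of parameters. By passing to subsequences, we may assume that $\kappa=\mathcal O(1)$ or that $\kappa\to\infty$. In the first case, which includes $\mathbf b_0=\mathbf 0$, Theorem 5(i) and (A.1) give $\mathbb P(\mathcal D)\to0$. Both claims then hold.

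Suppose that $\kappa\to\infty$, and let $\mathcal G=\{M_m(\Pi)\ge1-\alpha\}$. The map $M_m$ is Lipschitz in the $\ell^1$ norm. By Theorem 5(ii) and Lemma 5(iii), the events $\mathcal D$ and $\mathcal A\cap\mathcal G$ differ with vanishing probability. By independence,

$$
\mathbb P(\mathcal D)=\mathbb P(\mathcal A)\,\mathbb P(\mathcal G)+o(1).
$$

Next, fix $K$ and $\zeta$, and compare the sets $\{j:\widetilde\pi_{t_0+j}>\widetilde\pi_{t_0}\}$ and $\{j:Z(j\eta^2)>0\}$. By Lemma 4(i), with probability tending to one they differ only where $|j|\eta^2>K$, or where $j\ne0$ and $|Z(j\eta^2)|\le\zeta$. By Lemma 5(i) and (ii), the $\Pi$-mass of these indices tends to zero in probability as $K\to\infty$ and $\zeta\to0$, uniformly in $\eta$. Together with Theorem 5(ii), this gives

$$
\mathbb 1_{\mathcal A}\,|V_{t_0}(\widetilde\pi)-V_0(\Pi)|\to0\quad\text{in probability}.
$$

For any $\zeta\in(0,1-\alpha)$, (A.1), independence and Lemma 5(iv) now yield

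$$
\mathbb P(\mathcal D\cap\mathcal M)\le\mathbb P(\mathcal A)\,\mathbb P\big(\mathcal G\cap\{V_0(\Pi)\ge1-\alpha-\zeta\}\big)+o(1)\le(\alpha+\zeta)\,\mathbb P(\mathcal D)+o(1).
$$

Letting $\zeta\to0$ proves the first claim.

If $\eta\to0$, then $\mathbb EM_1(\Pi)\to0$ by Lemma 5(i). The lower bound in Lemma 5(iv) then gives $\mathbb P(\mathcal D\cap\mathcal M)\ge(\alpha-\zeta)\,\mathbb P(\mathcal D)+o(1)$ for every $\zeta\in(0,\alpha)$. This proves the second claim. ∎

### A.10 Proof of Corollary 1

The null statement follows from Theorem 5(i).

For the power statement, put $x=a'\log\log T$. The inequality $\log(1+2y+2y^2)\le2y$, with $y=\sqrt{x/d}$, shows that $\nu\ge2\sqrt{dx}+2x$ implies $I\ge x$. Hence $\kappa^2\ge2x\to\infty$ by Lemma 3.

By (G1), the normalizing constant of $\pi^{(a)}$ is bounded, so $\ell_0\le a\log(1+\log T)+C$. Since $a'>a$, Theorem 5(iii) gives $\mathbb P(\mathcal A)\to1$. Finally, $m\eta^2\ge m\kappa^2/T\to\infty$, so $M_m(\Pi)\to1$ by Lemma 5(i). Theorem 5(ii) and (A.1) give $\mathbb P(\mathcal D)\to1$. Both limits hold along arbitrary sequences of parameters, so they are uniform. ∎
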